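# A Mean Value Proof of Royset's Sensitivity Theorem for Robust Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset bounded the local Lipschitz modulus and described the subgradients of the min-value function of a nonconvex robust problem at zero uncertainty. We give a short proof of the full theorem that uses only compactness, the mean value theorem, and separation of a point from a compact convex set. Both conclusions come from one inequality for difference quotients. The argument needs no differentiability in the decision variables, and it replaces a sum in the Lipschitz bound by a maximum.

**Keywords:** sensitivity analysis, robust optimization, min-value function, envelope theorem.

## 1 Introduction

Protecting a decision against errors in the model parameters raises its cost, and the robust model can be much harder to solve than the nominal one. An analyst would therefore like to estimate the extra cost from the nominal solutions alone. Royset [9, Theorem 2.1] obtains such an estimate for nonconvex problems, mixed-integer ones included, whose parameters enter the objective through a sum of maxima. He views the robust minimum value as a function of the center and radius of the uncertainty set, bounds its local Lipschitz modulus, and represents its subgradients by multipliers.

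The proof in [9], the only one of which we are aware, computes subgradients jointly in the parameters and the decisions. It draws on about a dozen results from [8, 10]. Among them are a sum rule, a nonsmooth chain rule, a formula for subgradients of sup-functions, Carathéodory's theorem, a theorem on subgradients in parametric minimization, and a Lipschitz criterion based on horizon subgradients. The conclusions, however, mention only ordinary gradients with respect to the parameters. This suggests a question:

> Can the theorem be proved by holding the decision fixed and differentiating only smooth functions of the parameters?

It can. We treat the multipliers in the theorem as the strategy of an adversary, so that the robust problem becomes a min-max problem over two fixed compact sets. To compare its values at two parameter vectors, we take an optimal decision for the first vector and the adversary's best reply to that decision under the second. With both frozen, the mean value theorem applies. The resulting inequality gives the Lipschitz bound through the Cauchy–Schwarz inequality and the subgradient formula through separation. No rule of subdifferential calculus is cited or reproved.

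Freezing an optimizer is the classical device behind Danskin's theorem [5]. Difference quotients with a moving base point, and their link to convex sets of gradients, are central to Clarke's treatment of max-functions [4]. For min-max values and a fixed base point, the same comparison appears in Meitz and Shapiro [7, inequality (2.4)]. We borrow these ideas but invoke none of the theorems. Our contribution is to arrange them so that one estimate yields all of [9, Theorem 2.1]. Related subdifferential estimates for value functions can be found in [1, 3, 6], and sensitivity to the radius of a Wasserstein ball is studied in [2].

Section 2 states the theorem and its corollary. Section 3 gives two brief illustrations. Section 4 contains the proofs.

## 2 Sensitivity Analysis

We keep the notation of [9]. The data are a set $X\subset\mathbb R^n$, a function $f_0:\mathbb R^n\to\mathbb R$, and, for $k=1,\dots,s$, a norm $\|\cdot\|_{(k)}$ on $\mathbb R^{m_k}$ and functions $f_{ik}:\mathbb R^{m_k}\times\mathbb R^n\to\mathbb R$, $i=1,\dots,r_k$. A parameter vector is written in blocks as $u=(u^1,\dots,u^s)\in\mathbb R^m$, where $m=\sum_k m_k$. For a fixed $\bar u\in\mathbb R^m$, the *nominal problem* is

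$$
\operatorname*{minimize}_{x\in X}\ \ f_0(x)+\sum_{k=1}^s\max_{i=1,\dots,r_k}f_{ik}(\bar u^k,x). \tag{2.1}
$$

Its set of minimizers is $M$, and $I_k(x)$ is the set of indices that attain the $k$th maximum in (2.1).

A center $u\in\mathbb R^m$ and a number $\delta\in\mathbb R$ determine the uncertainty set

$$
U(u,\delta)=\{v\in\mathbb R^m \mid \|v^k-u^k\|_{(k)}\le|\delta|,\ k=1,\dots,s\}.
$$

The *min-value function* of the robust problem is

$$
p(u,\delta)=\inf_{x\in X}\ \sup_{v\in U(u,\delta)}\Big\{f_0(x)+\sum_{k=1}^s\max_{i=1,\dots,r_k}f_{ik}(v^k,x)\Big\}. \tag{2.2}
$$

Two definitions from [8] are needed. For a real-valued function $f$, the *local Lipschitz modulus* at $\bar z$ is

$$
\operatorname{lip}f(\bar z)=\limsup_{z,z'\to\bar z,\ z\ne z'}\frac{|f(z')-f(z)|}{\|z'-z\|_2}.
$$

It is finite exactly when $f$ is locally Lipschitz continuous at $\bar z$. A vector $\xi$ is a (limiting) *subgradient*, written $\xi\in\partial f(\bar z)$, if there are $z^\nu\to\bar z$ and $\xi^\nu\to\xi$ such that $f(z^\nu)\to f(\bar z)$ and, for each $\nu$,

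$$
f(z)\ge f(z^\nu)+\langle\xi^\nu,z-z^\nu\rangle+o(\|z-z^\nu\|_2)\quad\text{as } z\to z^\nu. \tag{2.3}
$$

Let $\nabla_1f_{ik}$ be the gradient of $f_{ik}$ in its first argument, and set

$$
\rho_{ik}(x)=\max_{\|w\|_{(k)}\le1}\big|\langle\nabla_1f_{ik}(\bar u^k,x),w\rangle\big|,
\qquad
\kappa_{ik}(x)=\sqrt{\|\nabla_1f_{ik}(\bar u^k,x)\|_2^2+\rho_{ik}(x)^2}.
$$

When $\|\cdot\|_{(k)}$ is the Euclidean norm, the Cauchy–Schwarz inequality gives $\rho_{ik}(x)=\|\nabla_1f_{ik}(\bar u^k,x)\|_2$ and $\kappa_{ik}(x)=\sqrt2\,\|\nabla_1f_{ik}(\bar u^k,x)\|_2$.

**2.1 Theorem** (sensitivity). *Let $X$ be nonempty and compact, and let $f_0$ be continuous. Assume that each $f_{ik}$ is differentiable in its first argument, with $f_{ik}$ and $\nabla_1f_{ik}$ jointly continuous.*

*(a) The function $p$ is real-valued and locally Lipschitz continuous at $(\bar u,0)$, and*

$$
\operatorname{lip}p(\bar u,0)\ \le\ \max_{\bar x\in M}\sum_{k=1}^s\max_{i\in I_k(\bar x)}\kappa_{ik}(\bar x)\ \le\ \max_{\bar x\in M}\sum_{k=1}^s\sum_{i\in I_k(\bar x)}\kappa_{ik}(\bar x). \tag{2.4}
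$$

*(b) Every $(g,\gamma)\in\partial p(\bar u,0)$, with $g=(g^1,\dots,g^s)$, has the form*

$$
g^k=\sum_{i\in I_k(\bar x)}y_i^k\,\nabla_1f_{ik}(\bar u^k,\bar x),
\qquad
\gamma=\sum_{k=1}^s\sum_{i\in I_k(\bar x)}y_i^k\,\big\langle\nabla_1f_{ik}(\bar u^k,\bar x),w_i^k\big\rangle \tag{2.5}
$$

*for some $\bar x\in M$ and some multipliers with $y_i^k\ge0$, $\|w_i^k\|_{(k)}\le1$, and $\sum_{i\in I_k(\bar x)}y_i^k=1$ for every $k$.*

This contains [9, Theorem 2.1]. That theorem assumes that $f_0$ is locally Lipschitz continuous and that each $f_{ik}$ is continuously differentiable in both arguments. It asserts local Lipschitz continuity with the rightmost bound in (2.4), together with part (b). There, $g$ is written as one sum over $k$ and $i$, in which each gradient is understood to occupy its own block of $\mathbb R^m$.

The proof in [9] also yields a stationarity condition in $x$ for the multipliers. That condition is not part of the theorem and uses the stronger assumptions; we do not derive it.

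If only the radius varies, the relevant function is $q(\delta)=p(\bar u,\delta)$.

**2.2 Corollary** (sensitivity to the radius). *In the setting of Theorem 2.1, $q$ is locally Lipschitz continuous at $0$ and*

$$
\operatorname{lip}q(0)\le\max_{\bar x\in M}\sum_{k=1}^s\max_{i\in I_k(\bar x)}\rho_{ik}(\bar x).
$$

Bounding each inner maximum by a sum recovers [9, Corollary 2.2].

## 3 Applications

The following examples show the effect of the smaller bound and of the weaker assumptions. The proofs do not depend on them.

### 3.1 Meeting a Target

Take $n=s=m_1=1$, $f_0=0$, $f_{11}(u,x)=u-x$, $f_{21}(u,x)=x-u$, and $\bar u=0$, with the absolute value as the norm. The robust objective is $|u-x|+|\delta|$.

For $X=\{0,1\}$, we have $M=\{0\}$, $I_1(0)=\{1,2\}$, and $p(u,\delta)=|u|+|\delta|$ near the origin. Hence $\operatorname{lip}p(0,0)=\sqrt2$ and $\operatorname{lip}q(0)=1$. The first bound in (2.4) and the bound in Corollary 2.2 are exact, while the bounds in [9] are twice as large.

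Equality does not always hold. For $X=[-1,1]$ the bounds are unchanged, but $p(u,\delta)=|\delta|$ near the origin and $\operatorname{lip}p(0,0)=1$.

### 3.2 Locating a Depot

A depot at $x$, chosen from a nonempty compact set $X$, serves sites $b^1,\dots,b^s$ with uncertain scalar demands $u^1,\dots,u^s$. Take $f_0=0$, $r_k=1$, and $f_{1k}(u^k,x)=u^k\|x-b^k\|_2$, and measure demand errors by their absolute values. These functions are not continuously differentiable in $x$, so the assumptions of [9] fail. Corollary 2.2 still gives

$$
\operatorname{lip}q(0)\le\max_{\bar x\in M}\sum_{k=1}^s\|\bar x-b^k\|_2.
$$

## 4 Proofs

Write $z=(u,\delta)$ and $\bar z=(\bar u,0)$. Let $A$ be the compact set of all families $a=(y_i^k,w_i^k)_{i\le r_k,\,k\le s}$ with $y_i^k\ge0$, $\|w_i^k\|_{(k)}\le1$, and $\sum_iy_i^k=1$ for every $k$. Define

$$
L(z,x,a)=f_0(x)+\sum_{k=1}^s\sum_{i=1}^{r_k}y_i^k\,f_{ik}(u^k+\delta w_i^k,x),
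\qquad
\varphi(z,x)=\max_{a\in A}L(z,x,a).
$$

Both $L$ and $\nabla_zL$ are continuous. So is $\varphi$, because $L$ is uniformly continuous on compact sets. The set $U(u,\delta)$ is the product of the balls $\{u^k+\delta w\mid\|w\|_{(k)}\le1\}$, and the largest convex combination of finitely many numbers is their maximum. Thus $\varphi(z,x)$ equals the supremum in (2.2), and

$$
p(z)=\min_{x\in X}\varphi(z,x).
$$

In particular, $p$ is real-valued and $M$ is nonempty and compact.

A family $a\in A$ maximizes $L(\bar z,\bar x,\cdot)$ exactly when $y_i^k=0$ for all $k$ and all $i\notin I_k(\bar x)$. Differentiating $L$ therefore shows that the vectors $(g,\gamma)$ of the form (2.5) make up the compact set

$$
G(\bar x)=\big\{\nabla_zL(\bar z,\bar x,a)\ \big|\ a\in A,\ L(\bar z,\bar x,a)=\varphi(\bar z,\bar x)\big\}.
$$

This set is convex. Indeed, (2.5) is linear in the variables $y_i^k$ and $\omega_i^k=y_i^kw_i^k$, $i\in I_k(\bar x)$, which range over the convex set given by $\|\omega_i^k\|_{(k)}\le y_i^k$ and $\sum_{i\in I_k(\bar x)}y_i^k=1$.

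**4.1 Lemma** (difference quotients). *Let $z^\nu\to\bar z$, let $x^\nu$ minimize $\varphi(z^\nu,\cdot)$ over $X$, and suppose that $x^\nu\to\bar x$. Then $\bar x\in M$. Moreover, for any positive numbers $t^\nu\to0$ and vectors $d^\nu\to d$, there is $c\in G(\bar x)$ such that*

$$
\limsup_{\nu\to\infty}\frac{p(z^\nu+t^\nu d^\nu)-p(z^\nu)}{t^\nu}\le\langle c,d\rangle.
$$

**Proof.** Taking limits in $\varphi(z^\nu,x^\nu)\le\varphi(z^\nu,x)$ for each $x\in X$ gives $\bar x\in M$.

Put $\hat z^\nu=z^\nu+t^\nu d^\nu$, and let $a^\nu$ maximize $L(\hat z^\nu,x^\nu,\cdot)$ over $A$. Then

$$
p(\hat z^\nu)\le\varphi(\hat z^\nu,x^\nu)=L(\hat z^\nu,x^\nu,a^\nu),
\qquad
p(z^\nu)=\varphi(z^\nu,x^\nu)\ge L(z^\nu,x^\nu,a^\nu).
$$

Subtract, and apply the mean value theorem to $L(\cdot,x^\nu,a^\nu)$. For some $\zeta^\nu$ on the segment from $z^\nu$ to $\hat z^\nu$,

$$
\frac{p(\hat z^\nu)-p(z^\nu)}{t^\nu}\le\big\langle\nabla_zL(\zeta^\nu,x^\nu,a^\nu),d^\nu\big\rangle. \tag{4.1}
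$$

Pass to a subsequence along which the left side tends to its upper limit and $a^\nu\to\bar a\in A$. By continuity, $L(\bar z,\bar x,\bar a)=\varphi(\bar z,\bar x)$, so $c=\nabla_zL(\bar z,\bar x,\bar a)$ lies in $G(\bar x)$. The right side of (4.1) tends to $\langle c,d\rangle$. ∎

**Proof of Theorem 2.1.** (a) Choose pairs $z^\nu\ne\hat z^\nu$, both tending to $\bar z$, that realize the upper limit $\operatorname{lip}p(\bar z)\in[0,\infty]$. Label each pair so that $p(\hat z^\nu)\ge p(z^\nu)$, and write $\hat z^\nu=z^\nu+t^\nu d^\nu$ with $t^\nu>0$ and $\|d^\nu\|_2=1$. Let $x^\nu$ minimize $\varphi(z^\nu,\cdot)$ over $X$. Along a subsequence, $d^\nu\to d$ and $x^\nu\to\bar x$. By the lemma, $\bar x\in M$ and some $c\in G(\bar x)$ satisfies

$$
\operatorname{lip}p(\bar z)\le\langle c,d\rangle\le\|c\|_2\le\sum_{k=1}^s\sum_{i\in I_k(\bar x)}y_i^k\,\kappa_{ik}(\bar x)\le\sum_{k=1}^s\max_{i\in I_k(\bar x)}\kappa_{ik}(\bar x). \tag{4.2}
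$$

The third inequality is the triangle inequality applied to the representation (2.5) of $c$. Hence the modulus is finite and (2.4) holds.

The maxima over the compact set $M$ in (2.4) are attained because the maximized functions are upper semicontinuous: each $\kappa_{ik}$ is continuous and nonnegative, and $I_k(x')\subset I_k(x)$ for $x'$ near $x$.

(b) Let $\xi\in\partial p(\bar z)$, with sequences $z^\nu$ and $\xi^\nu$ as in (2.3). Let $x^\nu$ minimize $\varphi(z^\nu,\cdot)$ over $X$, and pass to a subsequence with $x^\nu\to\bar x$. By the lemma, $\bar x\in M$.

Now take any $d\in\mathbb R^{m+1}$. For each $\nu$, (2.3) provides $t^\nu\in(0,1/\nu)$ with

$$
\frac{p(z^\nu+t^\nu d)-p(z^\nu)}{t^\nu}\ge\langle\xi^\nu,d\rangle-\frac1\nu.
$$

The lemma then gives $c\in G(\bar x)$ with $\langle\xi,d\rangle\le\langle c,d\rangle$. Since $\bar x$ was chosen before $d$, no direction $d$ strictly separates $\xi$ from the compact convex set $G(\bar x)$. Therefore $\xi\in G(\bar x)$, which is (2.5). ∎

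**Proof of Corollary 2.2.** In the proof of part (a), choose the pairs on the line $\{\bar u\}\times\mathbb R$ so that they realize $\operatorname{lip}q(0)$. Then $d=(0,\pm1)$, and the first inequality in (4.2) gives $\operatorname{lip}q(0)\le|\gamma|$ for some $\bar x\in M$ and $(g,\gamma)\in G(\bar x)$. By (2.5), $|\gamma|\le\sum_k\max_{i\in I_k(\bar x)}\rho_{ik}(\bar x)$. The maximum over $M$ is attained for the same reason as before. ∎
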